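# A Sharp Threshold for the Pooled Bootstrap in Matched Blockmodels with Nodewise Community Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhadra, Chakraborty, Sengupta and Lahiri test whether two networks on the same nodes have equal or proportional probability matrices by resampling from an average of two fitted models. Under the stochastic blockmodel, they justify this bootstrap when the expected number of misclassified nodes is $o(1/n)$. We determine how far this requirement can be relaxed for independent networks with a fixed number of communities and degrees of order $\log n$. Our results cover spectral clustering followed by a rate-optimal, slightly randomized nodewise refinement.

Let $I^\star$ be the Chernoff–Hellinger divergence, so that exact recovery begins at $I^\star=1$ and the published condition corresponds to $I^\star>2$. We identify an index $\Lambda\in[I^\star,2I^\star]$ such that the bootstrap is consistent if $\Lambda>1$ and $I^\star\ne1$, while its null p-value tends to one if $\Lambda<1$. It therefore fails for every such estimator when $I^\star<1/2$, and the constant $1/2$ is best possible. For two communities we find the best rate-optimal rule, whose threshold always lies strictly below that of exact recovery. We also construct a six-community example in which both labelings are recovered exactly, about $n^{0.99}$ nodes change community, and the power tends to zero.

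## 1 Introduction

Let $A_1\sim P_1$ and $A_2\sim P_2$ be independent undirected networks on the nodes $1,\dots,n$, each with independent edges. The *equality* problem is to test $P_1=P_2$, and the *scaling* problem is to test that $P_1$ and $P_2$ are proportional. Bhadra et al. (2019), henceforth BCSL, fit a model to each network and compute a Frobenius distance between the fits. They calibrate this distance by resampling from a pooled fit that satisfies the null.

Under the stochastic blockmodel (SBM), Theorems 3.3 and 3.4 of BCSL show that this bootstrap is consistent. Their Conditions (C.3) and (C.4) require the expected number of misclassified nodes to be $o(1/n)$, in the data and in the resamples. At logarithmic degrees, the optimal error probability per node is $n^{-I^\star+o(1)}$, where $I^\star$ is the Chernoff–Hellinger divergence (Abbe and Sandon, 2015; Zhang and Zhou, 2016; Yun and Proutiere, 2016). The conditions thus correspond to $I^\star>2$, twice the threshold for exact recovery.

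One might expect the true boundary to be exact recovery itself. We show that in general it is not. A node that receives different labels in the two fits is placed by the pooled fit halfway between two communities. The data contain no such nodes, and their effect depends on how reproducibly they are classified in the resamples. This introduces a second error exponent, and the two exponents together decide whether the bootstrap works.

For the estimators of Section 2.2, we obtain the following results.

1. Each rate-optimal rule has a sharp threshold for bootstrap consistency, in both testing problems (Theorem 1).
2. No such rule works when $I^\star<1/2$. In suitable models, the likelihood rule works with $n^{1/2-\epsilon}$ misclassified nodes. For two communities we determine the optimal threshold over all such rules (Theorem 2).
3. Resampling from a single fit works for $I^\star>1/3$, $I^\star\neq1$, so the barrier at $1/2$ is caused by pooling (Theorem 3).
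4. Pooling can cost a polynomial factor in the number of detectable label changes, and can destroy power even under exact recovery (Theorems 4 and 5).

The closest work besides BCSL is that of Shao and Le (2024). They show that the parametric bootstrap is biased for subgraph counts in the Chung–Lu model, and leave open the effect of errors in estimated community labels. Exact recovery is also assumed in the goodness-of-fit theory of Lei (2016). Gangrade et al. (2018), Jin et al. (2024) and Brahma et al. (2026) compare networks without recovering the labels exactly, using other statistics and no resampling. We know of no earlier consistency or inconsistency theorem for this bootstrap when the number of misclassified nodes diverges.

Section 2 sets out the tests and estimators, and Section 3 states the results. Section 4 gives examples and Section 5 discusses limitations. All proofs are in the supplementary material.

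## 2 Problem statement and methodology

Write $L=\log n$. Fix $K\ge2$, a positive probability vector $\pi$, and a symmetric $K\times K$ matrix $B$ with positive entries and distinct rows. Node $i$ belongs to community $c(i)$, and community $a$ has $n\pi_a+O(1)$ members. Under the null,
$$P_k(i,j)=\kappa_k\frac Ln\,B_{c(i)c(j)},\qquad i\ne j,\quad k=1,2 .$$
Here $\kappa_1=\kappa_2=1$ for equality, and $\kappa_1\ge\kappa_2=1$ are fixed for scaling.

### 2.1 Tests of equality and scaling

Given estimated labels $\hat c_k$, let $\hat\omega_k$ be the matrix of edge densities of $A_k$ between the estimated communities. Set $\hat P_k(i,j)=\hat\omega_k(\hat c_k(i),\hat c_k(j))$ for $i\ne j$, and $\hat\rho_k=\|\hat P_k\|_F$. The statistics and pooled fits of BCSL are
$$T_{\rm frob}=\|\hat P_1-\hat P_2\|_F,\qquad \hat P_k^0=\tfrac12(\hat P_1+\hat P_2),$$
$$T_{\rm scale}=\Big\|\frac{\hat P_1}{\hat\rho_1}-\frac{\hat P_2}{\hat\rho_2}\Big\|_F,\qquad \hat P_k^0=\frac{\hat\rho_k}2\Big(\frac{\hat P_1}{\hat\rho_1}+\frac{\hat P_2}{\hat\rho_2}\Big).$$

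Let $T$ be either statistic. Its bootstrap version $T^*$ is computed from independent graphs $A_k^*\sim\hat P^0_k$, with the labels estimated afresh. The p-value is $\hat p=\mathbb P_*(T^*\ge T)$, where $\mathbb P_*$ conditions on the original fits. The bootstrap is *consistent* if, under the null,
$$\Delta_n=\sup_x\big|\mathbb P_*(T^*\le x)-\mathbb P(T\le x)\big|\to_p0 .$$

### 2.2 Estimators

The *profile* of community $a$ is $\theta_a=(\pi_lB_{al})_{l\le K}$. Let $\Theta$ be the matrix with these rows, and let $m_{ab}=(\theta_a+\theta_b)/2$. For $x\in[0,\infty)^K$ and a positive vector $\vartheta$, put
$$D(x\|\vartheta)=\sum_l\{x_l\log(x_l/\vartheta_l)-x_l+\vartheta_l\}.$$

A *rule* is a collection of scores $g_a(x;\Theta)$, $1\le a\le K$. Each rule defines an estimator of the usual two-stage kind (Gao et al., 2017; Yun and Proutiere, 2016).

> **Algorithm 1: nodewise refinement.**
>
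> 1. Apply a constant-factor approximation of $K$-means to the rows of the best rank-$K$ approximation of the adjacency matrix.
> 2. Draw independent Uniform$[0,1]$ variables $\xi_{ia}$.
> 3. Repeat $\lceil\log_2n\rceil+2$ times:
>    - From the current community sizes $\hat n_l$ and edge densities $\hat\omega$, form $\hat\Theta_{al}=\hat n_l\hat\omega(a,l)/L$.
>    - Let $L\hat x_i$ list the numbers of neighbors of $i$ in the current communities.
>    - Simultaneously give each node $i$ the label $a$ maximizing $Lg_a(\hat x_i;\hat\Theta)+\xi_{ia}$.

The variables $\xi_{ia}$ are redrawn for each graph. They prevent a tiny error in $\hat\Theta$ from relabeling at once all nodes that have the same neighbor counts.

At the true $\Theta$, let $R_a$ be the set of $x$ at which $g_a$ is a largest score, and $R_a^\circ$ the set at which it is the unique largest score. Every rule is required to satisfy three conditions.

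- **(R.1)** The scores are continuous and homogeneous of degree one in $(x,\Theta)$. They are locally Lipschitz in $\Theta$, uniformly for bounded $x$.
- **(R.2)** We have $\theta_a\in R_a^\circ$. For all $a,b,u$, the function $D(\cdot\|m_{ab})$ has the same infimum over $R_u^\circ$ as over $R_u$.
- **(R.3)** Either the rule is symmetric, meaning that it commutes with renaming the communities, or $K=2$.

For a nonsymmetric rule, we call the community of node 1 community 1. Step 1 is then replaced by a full run with the likelihood rule below, with the output named in the same way.

The main example is the **likelihood rule** $g_a=-D(x\|\theta_a)$. Its score differences are affine in $x$, and $\theta_a\in R_a^\circ$. Hence $R_a$ is the closure of $R_a^\circ$, and all three conditions hold.

## 3 Theoretical results

### 3.1 A sharp threshold for bootstrap consistency

Put $\Psi_u(\vartheta)=\min_{x\in R_u}D(x\|\vartheta)$. In the sparser network, a node with profile $\vartheta$ has its count vector in $R_u$ with probability $n^{-\Psi_u(\vartheta)+o(1)}$. For $a\ne b$, define
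$$I_{ab}=\Psi_b(\theta_a),\qquad J_{ab}=\text{the second smallest of }\Psi_1(m_{ab}),\dots,\Psi_K(m_{ab}),$$
counted with multiplicity. The smallest of these $K$ numbers is zero. Thus $I_{ab}$ is the exponent for mistaking $a$ for $b$, while $J_{ab}$ is the exponent for two classifications of a halfway node to disagree. Set
$$I=\min_{a\ne b}I_{ab},\qquad G=\min_{a\ne b}(I_{ab}+J_{ab}),\qquad \Lambda=2G-I .$$
Then $0<I\le\Lambda$. For $K=2$ we have $\Lambda=I+2J$, where $J=J_{12}$.

The Chernoff–Hellinger divergence is
$$I^\star=\min_{a\ne b}\min_x\max\{D(x\|\theta_a),D(x\|\theta_b)\}.$$
Every rule has $I\le I^\star$. We call a rule *rate-optimal* if $I=I^\star$, as is the case for the likelihood rule.

**Theorem 1.** *Consider either test under the null, with labels from Algorithm 1.*

*(a) If $\Lambda>1$, $I>1/3$ and $I\ne1$, then $\Delta_n\to_p0$ and $\hat p$ is asymptotically uniform.*

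*(b) If $\Lambda<1$ and $\Lambda<3I$, then $\Delta_n\to_p1$ and $\hat p\to_p1$.*

*A rate-optimal rule has $\Lambda\le2I$. For such a rule, the conditions $I>1/3$ in (a) and $\Lambda<3I$ in (b) are automatic.*

**Remark 1.** When $I<1$, the estimator misclassifies $n^{1-I+o_p(1)}$ nodes of $A_2$, and these errors dominate $T$. For $1/3<I<1$, the proof shows that $T^2$ is asymptotically normal after centering and scaling. The bootstrap in part (a) then reproduces a limit law different from those in Theorems 3.1 and 3.2 of BCSL.

### 3.2 How far the threshold can be lowered

For $K=2$, define
$$J_b=\min\{D(x\|m_{12}):D(x\|\theta_b)\le I^\star\},\qquad J^\star=\max(J_1,J_2).$$
Choose $b$ with $J_b=J^\star$. The **ball rule** gives label $b$ the score $I^\star(\Theta)-D(x\|\theta_b)$, and gives the other label the score zero. It is a Poisson form of the test of Hoeffding (1965).

**Theorem 2.** *The following hold for both tests.*

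*(a) For any $K$, if $I^\star<1/2$, then the bootstrap is inconsistent for every rate-optimal rule.*

*(b) For every $\iota\in(1/2,1)$, there is a two-community model with $I^\star=\iota$ in which the bootstrap is consistent for the likelihood rule.*

*(c) Let $K=2$. Then $0<J^\star\le I^\star/2$. If $I^\star+2J^\star<1$, the bootstrap is inconsistent for every rate-optimal rule. If $I^\star+2J^\star>1$ and $I^\star\ne1$, it is consistent for the ball rule, which is rate-optimal.*

**Remark 2.** Multiplying $B$ by a constant multiplies all the exponents by that constant. Since $J^\star>0$, every two-community model has a range of densities in which exact recovery is impossible and the pooled bootstrap can still be made consistent.

Next, consider the *single-fit bootstrap*. It takes $\hat P_k^0=\hat P_1$ for equality and $\hat P_k^0=\hat\rho_k\hat P_1/\hat\rho_1$ for scaling. Tang et al. (2017) resample from individual fits in this way for random dot product graphs.

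**Theorem 3.** *For both tests, and any rule with $I>1/3$ and $I\ne1$, the single-fit bootstrap is consistent.*

### 3.3 Power against label changes

Fix $\sigma\in(0,1)$ and put $s=\lfloor n^\sigma\rfloor$. Under the alternative $H_\sigma$, the labels of the second network are obtained by exchanging $s$ nodes of community 1 with $s$ nodes of community 2. Node 1 is not exchanged, and all other parameters are unchanged.

**Theorem 4.** *Consider the test of equality with $K=2$, and a rate-optimal rule with $I+2J<1$. Under $H_\sigma$, the pooled bootstrap satisfies*
$$\hat p\to_p1\ \text{ if }\ \sigma<1-I-J,\qquad \hat p\to_p0\ \text{ if }\ \sigma>1-I-J .$$
*If also $I>1/3$, the single-fit bootstrap has $\hat p\to_p0$ for all $\sigma>(1-I)/2$.*

With more communities, a strong signal does not prevent a loss of power.

**Theorem 5.** *There are six-community models, with $I^\star$ arbitrarily large, in which the following holds for the likelihood rule, both tests, and every $\sigma\in(0,1)$. Under $H_\sigma$, both labelings are recovered exactly with probability tending to one, but the pooled bootstrap has $T^*/T\to_p\sqrt2$. In particular, $\hat p\to_p1$.*

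## 4 Examples

### 4.1 The symmetric model

Let $\pi=(1/2,1/2)$, and let $B$ have diagonal entries $p$ and off-diagonal entries $q\ne p$. Then $I^\star=(\sqrt p-\sqrt q)^2/2$. For the likelihood rule, $m_{12}$ lies on the decision boundary, so $J=0$. The bootstrap threshold therefore coincides with the exact recovery threshold. The ball rule has a strictly lower threshold with the same misclassification exponent.

For the likelihood rule and $1/3<I^\star<1$, the pooled test of equality needs about $n^{1-I^\star}$ label changes. The single-fit test detects about the square root of this number.

### 4.2 A dense core

Let $\pi=(1/2,1/2)$ and
$$B=2t\begin{pmatrix}1&\gamma\\ \gamma&\gamma\end{pmatrix},\qquad 0<\gamma<1 .$$
The profiles are $t(1,\gamma)$ and $t(\gamma,\gamma)$. The likelihood rule compares the first coordinate with $t\ell$, where $\ell=(1-\gamma)/\log(1/\gamma)<(1+\gamma)/2$. Hence
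$$I=I^\star=tD(\ell\|1),\qquad J=tD\big(\ell\,\|\,(1+\gamma)/2\big).\tag{1}$$
For $\gamma=0.01$, the bootstrap threshold is $I^\star\approx0.68$. As $\gamma\to0$, we have $\ell\to0$ and $J/I\to1/2$.

### 4.3 A model with vanishing power

Take six communities with equal proportions and
$$B=t\begin{pmatrix}3&1&2&2&10&10\\1&3&2&2&10&10\\2&2&2&2&12&8\\2&2&2&2&8&12\\10&10&12&8&2&2\\10&10&8&12&2&2\end{pmatrix}.\tag{2}$$
A node halfway between communities 1 and 2 is assigned to community 3 or 4, each with probability close to $1/2$. Rows 3 and 4 are twice as far apart as rows 1 and 2. Each changed node therefore contributes more, on average, to the resampled statistic than to the observed one.

## 5 Discussion

For rate-optimal nodewise rules, the signal required by the theory of BCSL can be reduced by a factor between two and four, depending on the model and the rule. The factor cannot exceed four. The obstruction is that an average of two $K$-community fits need not be a $K$-community model, and the single-fit bootstrap avoids it.

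The lower bounds concern the estimators of Section 2.2, and make no claim about arbitrary functions of the graph. We have not treated the boundary cases $\Lambda=1$ and $I=1$, degrees of smaller order than $\log n$, or growing $K$. We also do not know whether the constant $1/3$ in Theorem 3 is sharp.

# Supplementary material

## S1 Preliminary lemmas

Put $s=0$ under the null, and in all cases let
$$h=n^{1-I}+s,\qquad \eta=h/n+n^{-1/2}.$$
Then $\eta$ decays like a power of $n$. We write $X_n=\tilde O(x_n)$ if $X_n/(n^\epsilon x_n)\to_p0$ for every $\epsilon>0$. The letter $C$ denotes constants.

The data and the resamples are handled together. A sequence of independent-edge graphs is a *perturbed blockmodel* with intensity $\kappa\in\{\kappa_1,1\}$ if its nodes are split into nonrandom classes $V_{ab}$, $1\le a,b\le K$, with the following properties.

1. Edge probabilities depend only on the classes of the endpoints, and are $O(L/n)$.
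2. $|V_{aa}|=n\pi_a+\tilde O(n\eta)$, and $M=\bigcup_{a\ne b}V_{ab}$ has size $\tilde O(h)$.
3. The edge probability between $V_{ab}$ and $V_{ll}$ is $\kappa(L/n)\{(B_{al}+B_{bl})/2+\tilde O(\eta)\}$.

Nodes of $V_{aa}$ are called *pure*, with true label $a$. Each observed network is such a model, with $M$ empty.

Let $Lx_i$ list the numbers of neighbors of $i$ in $V_{11},\dots,V_{KK}$. The *oracle label* $o(i)$ maximizes $Lg_a(x_i;\kappa\Theta)+\xi_{ia}$. Let $q_u(\kappa,\vartheta)$ be the probability that this maximizer is $u$ when the counts are replaced by independent Poisson variables with mean vector $\kappa L\vartheta$.

**Lemma S1.** *Fix $N,t>0$. For $i\in V_{ab}$, where $a=b$ is allowed,*
$$\mathbb P(o(i)=u)=\{1+\tilde O(\eta)\}\,q_u(\kappa,m_{ab})+O(n^{-N}),$$
$$q_u(\kappa,m_{ab})=n^{-\kappa\Psi_u(m_{ab})+o(1)},\qquad \mathbb P\{D(x_i/\kappa\|m_{ab})>t\}\le n^{-t+o(1)}.$$

*Proof.* By Chernoff's bound, there is $C_0=C_0(N)$ such that a degree exceeds $C_0L$ with probability $O(n^{-N})$. The same holds for the total Poisson count.

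The coordinates of $Lx_i$ are independent binomials. For integer vectors $y$ with sum at most $C_0L$, the ratio of the binomial to the Poisson mass at $y$ is $1+\tilde O(L\eta+L^2/n)=1+\tilde O(\eta)$. This proves the first formula.

By Stirling's formula, the Poisson mass is $n^{-\kappa D(y/(\kappa L)\|m_{ab})+o(1)}$, uniformly over these $O(L^K)$ vectors. Taking $N$ large gives the tail bound.

For large $n$, label $u$ is certain when $y/(\kappa L)$ is sufficiently near a fixed point of $R_u^\circ$. By continuity and compactness, it is possible only when $y/(\kappa L)$ is within $o(1)$ of $R_u$. Condition (R.2) now gives the exponent of $q_u$. ∎

The next lemma shows that the estimator makes almost exactly the oracle's mistakes. Its contraction step follows the approach of Yun and Proutiere (2016) and Lu and Zhou (2016).

**Lemma S2.** *Apply Algorithm 1 to a perturbed blockmodel. If the rule is nonsymmetric, assume that node 1 is in $V_{11}$. Up to renaming the communities:*

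*(a) the number of misclassified pure nodes is $\tilde O(h)$, and $\hat\omega=\kappa(L/n)\{B+\tilde O(\eta)\}$;*

*(b) $\#\{i:\hat c(i)\ne o(i)\}=\tilde O(h\eta)$.*

*Proof.* We use Theorem 5.2 of Lei and Rinaldo (2015): if the edges are independent with probabilities $O(L/n)$, then $\|A-\mathbb EA\|\le C\sqrt L$ with probability tending to one. We may also assume that all degrees are at most $C_0L$. By Chebyshev's inequality, we may assume that the edge totals between pure classes have relative errors at most $n^{-1/2}$.

On these events, any labeling that errs on $e=o(n)$ pure nodes yields
$$\hat\Theta=\kappa\Theta+O(e/n)+\tilde O(\eta),\tag{S1}$$
because relabeling one node changes each edge total by $O(L)$. The same error bound holds for $n\hat\omega/L-\kappa B$.

*Step 1: initialization.* Extend the true labels arbitrarily to $M$. Let $\bar P$ be the resulting matrix with entries $\kappa(L/n)B_{ab}$, including the diagonal. Then $\|A-\bar P\|=o(L)$. The rank-$K$ approximation of $A$ is therefore within $o(L)$ of $\bar P$ in Frobenius norm, and so is its $K$-means fit $F$.

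Distinct rows of $\bar P$ are at distance at least a constant times $L/\sqrt n$. Hence all but $o(n)$ rows of $F$ lie within a third of this distance of their counterparts in $\bar P$. Since $F$ has at most $K$ distinct rows, the initial labeling has $o(n)$ errors.

*Step 2: weak nodes.* Fix a small $\epsilon>0$. Let $W$ consist of $M$ and all pure nodes $i\in V_{aa}$ with $D(x_i/\kappa\|\theta_a)>I-\epsilon$.

Consider any bounded collection of nodes and delete the edges among them. Each count vector $x_j$ changes by $O(1/L)$, so a pure member of $W$ still has divergence above $I-2\epsilon$. These last events are independent of one another and of the deleted edges. By Lemma S1, each has probability at most $n^{-I+3\epsilon}$. For nodes of $M$ we use the bound one. The sum of these bounds over all nodes is at most $n^{4\epsilon}h$.

It follows that
$$\mathbb E|W|\le n^{4\epsilon}h,\qquad \mathbb E\,\#\{\text{edges inside }W\}\le CLn^{8\epsilon}h^2/n.\tag{S2}$$
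Likewise, the expected number of nodes with at least $r$ neighbors in $W$ is at most $n(CLn^{4\epsilon}h/n)^r$. This tends to zero for small $\epsilon$ and a large fixed $r$. We may therefore assume that $|W|\le n^{5\epsilon}h$, and that every node has fewer than $r$ neighbors in $W$.

*Step 3: contraction outside $W$.* The compact set $\{x:D(x\|\theta_a)\le I-\epsilon\}$ is contained in $R_a^\circ$, by the definition of $I$. Let $E$ be the set of currently misclassified nodes outside $W$, and suppose that $|E|=o(n)$.

By continuity, (S1) and Step 2, there is $\beta>0$ such that a node outside $W$ is labeled correctly in the next round unless it has at least $\beta L$ neighbors in $E$. The number of nodes with that many neighbors in $E$ is at most
$$\frac{\|A\mathbf 1_E\|^2}{\beta^2L^2}\le\frac C{\beta^2}\Big(\frac1L+\frac{|E|}n\Big)|E|\le\frac{|E|}2 .$$
Thus $E$ is empty before the last round, and stays empty. Since $\epsilon$ is arbitrary, part (a) follows from (S1).

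*Step 4: the last round.* Outside $W$, the estimated, oracle and true labels agree. A node of $W$ with no neighbor in $W$ has $\hat x_i=x_i$. By (R.1) and (S1), its scores in the last round differ from the oracle scores by at most $CLn^{5\epsilon}\eta$.

Its label can therefore differ from $o(i)$ only if two of its oracle scores are within twice this amount of each other. Given the graph, this event has probability at most $CLn^{5\epsilon}\eta$, because the $\xi_{ia}$ are independent and uniform. The set $W$ is determined by the graph. Adding the nodes that have a neighbor in $W$, which are counted by (S2), proves part (b).

For a nonsymmetric rule, first apply this argument to the likelihood rule. Node 1 lies outside $W$ with probability tending to one, so the communities receive their correct names. Steps 2–4 then apply to the second run. ∎

Define
$$w(a,b)=\sum_l\pi_l(B_{al}-B_{bl})^2,\qquad \|B\|_\pi^2=\sum_{a,b}\pi_a\pi_bB_{ab}^2 .$$
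Note that $w(a,b)>0$ for $a\ne b$. Normalize the two statistics as
$$Q=\frac{n}{2L^2}T_{\rm frob}^2\qquad\text{or}\qquad Q=\frac n2\|B\|_\pi^2\,T_{\rm scale}^2 ,$$
and put $Y_i=w(o_1(i),o_2(i))$.

**Lemma S3.** *Consider two perturbed blockmodels with intensities $\kappa_1$ and $1$, whose true labels differ on $\tilde O(h)$ nodes. Then*
$$Q=\sum_iY_i+\tilde O(1+h\eta).$$

*Proof.* By Lemma S2(a), $\hat\rho_k=\kappa_kL\|B\|_\pi\{1+\tilde O(\eta)\}$. So, for either statistic,
$$Q=\frac1{2n}\sum_{i\ne j}\big\{B_{\hat c_1(i)\hat c_1(j)}-B_{\hat c_2(i)\hat c_2(j)}+\tilde O(\eta)\big\}^2,$$
with the error uniform in $(i,j)$. The two estimated labelings disagree on $\tilde O(h)$ nodes. We split the sum according to the number of such nodes in the pair.

- Pairs with none contribute $\tilde O(n\eta^2)$.
- Pairs with two contribute $\tilde O(h^2/n)$.
- Pairs with one contribute $\sum_iw(\hat c_1(i),\hat c_2(i))+\tilde O(h\eta)$.

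Now use $n\eta^2\le2+2h\eta$ and Lemma S2(b). ∎

Let
$$\mu_n=n\sum_{a,u,v}\pi_a\,q_u(\kappa_1,\theta_a)\,q_v(1,\theta_a)\,w(u,v),$$
and define $v_n^2$ in the same way with $w^2$ in place of $w$. By Lemma S1, $\mu_n\asymp v_n^2=n^{1-I+o(1)}$.

**Lemma S4.** *Let the two graphs be independent perturbed blockmodels with intensities $\kappa_1$ and $1$.*

*(a) Let $S$ be the sum of $f(o_1(i),o_2(i))$ over a nonrandom set of nodes, where $f\ge0$ is fixed. Then $\operatorname{Var}S\le CL\,\mathbb ES+o(1)$.*

*(b) Suppose that $I<1$, $s=0$, and the graphs have the same classes. Let $S=\sum_{i\notin M}Y_i$. Then $\mathbb ES=\mu_n+\tilde O(h\eta)$ and $(S-\mathbb ES)/v_n\to_dN(0,1)$.*

*Proof.* Let $d_i$ be the sum of the two degrees of node $i$. Let $S^{(i)}$ be the sum over the other nodes, recomputed after deleting all edges at $i$. It is independent of the $i$th summand $f_i$, and $|S-S^{(i)}|\le C(1+d_i)$. The tail bound for $d_i$ gives
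$$|\operatorname{Cov}(f_i,S)|=|\operatorname{Cov}(f_i,S-S^{(i)})|\le CL\,\mathbb Ef_i+n^{-5}.$$
Summing over $i$ proves (a).

For (b), Lemma S1 gives the mean, and also $\sum_{i\notin M}\mathbb EY_i^2\sim v_n^2$. For normality we use the characteristic function method of Tikhomirov (1980).

Put $X_i=S-Y_i-S^{(i)}$. Restoring an edge $ij$ can change the oracle label of a pure node $j$ only if its count vector without $i$ has divergence above $I/2$ from its profile. This event has probability at most $n^{-I/3}$. It is independent of the edges and uniform variables at $i$. The conditional mean of $|X_i|$ given those variables is therefore at most $Cd_in^{-I/3}$. With $\zeta=n^{-I/4}$, we obtain
$$\mathbb E(Y_i|X_i|)\le\zeta\,\mathbb EY_i+n^{-5},\qquad \mathbb E|S-S^{(i)}|\le\zeta .$$

Let $\phi(t)=\mathbb Ee^{\mathrm itS}$ and $\psi(t)=\sum_{i\notin M}\mathbb E(e^{\mathrm itY_i}-1)$. In $\phi'(t)=\mathrm i\sum_{i\notin M}\mathbb E(Y_ie^{\mathrm itS})$, replace $S$ by $Y_i+S^{(i)}$ and factor the expectation. Then replace $\mathbb Ee^{\mathrm itS^{(i)}}$ by $\phi(t)$. The two bounds above give
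$$\phi'(t)=\psi'(t)\phi(t)+O(|t|\zeta v_n^2).$$
For $|t|\le C/v_n$, the factor $|e^{-\psi(t)}|$ is bounded. Integrating $(\phi e^{-\psi})'$ therefore yields $\phi(t)e^{-\psi(t)}=1+O(\zeta)$. In the same range,
$$\psi(t)=\mathrm it\,\mathbb ES-\tfrac12t^2v_n^2+o(1),$$
since the $Y_i$ are bounded and $v_n\to\infty$. This proves (b). ∎

## S2 The bootstrap expansion

Set $V_{ab}=\{i:\hat c_1(i)=a,\ \hat c_2(i)=b\}$. By Lemma S2(a), the pooled fits satisfy the three defining properties of a perturbed blockmodel with these classes and intensities $\kappa_1$ and $1$.

More precisely, a diagonal argument gives a nonrandom sequence $\epsilon_n\to0$ such that all the required bounds hold with the factor $n^{\epsilon_n}$, on an event of probability tending to one. On this event we may also assume that node 1 is correctly labeled in both fits. The lemmas apply along every sequence of fits in this event, and hence apply under $\mathbb P_*$ in probability.

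Let $U^*=\sum_{i\in M}Y_i^*$ be the contribution of the halfway nodes. Lemma S3 gives
$$Q^*=\sum_{i\notin M}Y_i^*+U^*+\tilde O(1+h\eta).\tag{S3}$$
For $i\in V_{ab}$ with $a\ne b$, Lemma S1 gives
$$\mathbb E_*Y_i^*=\sum_{u\ne v}n^{-\kappa_1\Psi_u(m_{ab})-\Psi_v(m_{ab})+o(1)}=n^{-J_{ab}+o(1)},\tag{S4}$$
where the last step uses $\kappa_1\ge1$.

For $a\ne b$, we also need the size of $V_{ab}$ under the null. Consider the expected number of nodes whose two oracle labels are $(a,b)$. Community $a$ contributes $n^{1-I_{ab}+o(1)}$. Community $b$ contributes at most $n^{1-I_{ba}+o(1)}$, and the others at most $n^{1-2I+o(1)}$. By Lemma S2(b),
$$|V_{ab}|=\tilde O\big(n^{1-I_{ab}}+n^{1-I_{ba}}+h\eta\big).\tag{S5}$$
If $n^{1-I_{ab}}$ exceeds $1+h\eta$ by a power of $n$, Lemma S4(a) also gives
$$|V_{ab}|\ge n^{1-I_{ab}-o_p(1)}.\tag{S6}$$

## S3 Proofs of Theorems 1 and 3

**The case $I>1$.** Here $h$ decays like a power of $n$. By Lemma S2, the labels are exact in the data and in the resamples, with probability tending to one.

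Consider any sequence of null SBMs with labels $c$ and parameters $(B_n,\kappa_{kn})\to(B,\kappa_k)$. The binomial central limit theorem shows that the matrices
$$\sqrt{nL}\,\{n\hat\omega_k/(\kappa_{kn}L)-B_n\},\qquad k=1,2,$$
converge to independent symmetric Gaussian matrices. Their upper triangular entries are independent and nondegenerate.

By the delta method, $\sqrt{n/L}\,T_{\rm frob}$ and $\sqrt{nL}\,T_{\rm scale}$ converge to norms of nonzero centered Gaussian vectors. These limit laws are continuous and do not depend on the sequence. The true model, the pooled fit and the single fit all form such sequences, in probability. Both theorems follow in this case.

**The case $I<1$.** Put
$$r_n=1+h\eta=1+n^{1-2I}+n^{1/2-I}.$$
Lemmas S3 and S4, together with (S3), give
$$Q=\mu_n+v_nZ_n+\tilde O(r_n),\qquad Q^*=\mu_n+v_nZ_n^*+U^*+\tilde O(r_n).\tag{S7}$$
Here $Z_n\to_dN(0,1)$, and the conditional law of $Z_n^*$ has the same limit in probability. Recall that $v_n=n^{(1-I)/2+o(1)}$. If $I>1/3$, then $v_n$ exceeds $r_n$ by a power of $n$.

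The single fit is a perturbed blockmodel with $M$ empty. Thus (S7) holds for it with $U^*=0$, which proves Theorem 3.

For the pooled fit, (S4), (S5) and Markov's inequality give $U^*=\tilde O(n^{1-G}+r_n)$. The condition $\Lambda>1$ is equivalent to $1-G<(1-I)/2$. Under the assumptions of Theorem 1(a), both $(Q-\mu_n)/v_n$ and its bootstrap version are therefore asymptotically standard normal. Pólya's theorem gives $\Delta_n\to_p0$, and $\hat p=1-\Phi(Z_n)+o_p(1)$, where $\Phi$ is the standard normal distribution function.

The assumptions of Theorem 1(b) say that $G<(1+I)/2$ and $G<2I$. Hence $n^{1-G}$ exceeds $v_n+r_n$ by a power of $n$. Choose $a\ne b$ with $I_{ab}+J_{ab}=G$. Since $I_{ab}\le G$, the bound (S6) applies. With (S4) and Lemma S4(a), it gives $U^*\ge n^{1-G-o_p(1)}$. For a small fixed $\epsilon>0$, (S7) now yields
$$\mathbb P\big(Q<\mu_n+n^{1-G-\epsilon}<Q^*\big)\to1 .$$
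Thus $\Delta_n\to_p1$ and $\hat p\to_p1$.

**Rate-optimal rules.** Let $(a,b)$ attain the minimum defining $I^\star$. By strict convexity, the inner minimum is attained at a unique point $x^\star$. The two divergences are equal there, and the first-order condition gives
$$x_l^\star=\theta_{al}^{\,t}\theta_{bl}^{1-t}\quad\text{for some }t\in(0,1).\tag{S8}$$
The point $x^\star$ lies in some $R_u$, and $u$ differs from at least one of $a,b$. Hence $I\le I^\star$ for every rule. For the likelihood rule, $x\in R_v$ implies $D(x\|\theta_u)\ge D(x\|\theta_v)$, and so $D(x\|\theta_u)\ge I^\star$ for $u\ne v$. That rule is therefore rate-optimal.

Now take any rate-optimal rule. The set $\{D(\cdot\|\theta_u)<I^\star\}$ meets no $R_v$ with $v\ne u$. Taking closures,
$$\mathcal B_u:=\{x:D(x\|\theta_u)\le I^\star\}\subset R_u .\tag{S9}$$
In particular $x^\star\in R_b$, so $I_{ab}=I^\star$. The point $(\theta_a+x^\star)/2$ belongs to the convex set $\mathcal B_a$. Joint convexity of $D$ gives
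$$\Psi_a(m_{ab})\le D\Big(\frac{\theta_a+x^\star}2\,\Big\|\,\frac{\theta_a+\theta_b}2\Big)\le\frac12D(x^\star\|\theta_b)=\frac{I^\star}2 .\tag{S10}$$
The same bound holds for $\Psi_b(m_{ab})$. Thus $J_{ab}\le I/2$, $G\le3I/2$ and $\Lambda\le2I$. ∎

## S4 Proof of Theorem 2

**(a)** We have $\Lambda\le2I^\star<1$, so Theorem 1(b) applies.

**(b)** In (1), the ratio $\Lambda/I$ tends to 2 as $\gamma\to0$. Choose $\gamma$ so that this ratio exceeds $1/\iota$, and then choose $t$ so that $I=\iota$. Theorem 1(a) applies.

**(c)** By (S9), every rate-optimal rule has $\Psi_u(m_{12})\le J_u$ for $u=1,2$. Hence $J\le J^\star$, and Theorem 1(b) gives the negative assertion. The points used in (S10) show that $J^\star\le I^\star/2$.

Suppose that $J^\star=0$. Then $m_{12}\in\mathcal B_1\cap\mathcal B_2=\{x^\star\}$. By (S8), each ratio $r_l=\theta_{1l}/\theta_{2l}$ solves $(1+r)/2=r^t$. By strict concavity of $r^t$, this equation has at most one solution other than $r=1$. Since $\theta_1\ne\theta_2$, such a solution $r$ occurs among the ratios.

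The equality $D(m_{12}\|\theta_1)=D(m_{12}\|\theta_2)$ then reduces to
$$\tfrac12(1+r)\log r=r-1 .$$
This is impossible for $r\ne1$, because the logarithmic mean is strictly smaller than the arithmetic mean. Hence $J^\star>0$.

It remains to analyze the ball rule. The minimax theorem gives
$$I^\star(\Theta)=\max_{0\le t\le1}\sum_l\{t\theta_{1l}+(1-t)\theta_{2l}-\theta_{1l}^t\theta_{2l}^{1-t}\}.$$
This function is homogeneous and locally Lipschitz, so (R.1) holds.

Let $a$ be the label other than $b$. We have $R_b=\mathcal B_b$, which is the closure of $R_b^\circ$, and $R_a^\circ$ is the complement of $\mathcal B_b$. This complement contains $\theta_a$, and it contains $m_{12}$ because $J_b>0$. The infimum of $D(\cdot\|\theta_b)$ is $I^\star$ over both $R_a$ and $R_a^\circ$. This verifies (R.2) and gives $I_{ba}=I^\star$.

Finally, $\mathcal B_a\cap\mathcal B_b=\{x^\star\}$ gives $I_{ab}=I^\star$, and $J=\Psi_b(m_{12})=J^\star$. The rule is therefore rate-optimal with $\Lambda=I^\star+2J^\star$, and Theorem 1(a) applies. ∎

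## S5 Proofs of Theorems 4 and 5

Under $H_\sigma$, Lemma S1 shows that each exchanged node has $\mathbb EY_i=w(1,2)+\tilde O(n^{-I})$. The remaining nodes have total mean $\mu_n+\tilde O(h\eta)$, and so do the pure nodes in the resamples. Put $e_n=\sqrt h+h\eta$. Lemmas S3 and S4(a) give
$$Q=\mu_n+2s\,w(1,2)+\tilde O(e_n),\qquad Q^*=\mu_n+\mathbb E_*U^*+\tilde O(e_n).\tag{S11}$$

**Proof of Theorem 4.** Write $w=w(1,2)$. Since $K=2$, Lemmas S2(b) and S4(a) give
$$w|M|=(\mu_n+2sw)\{1+o_p(1)\}.$$
For $i\in M$, (S4) gives $\mathbb E_*Y_i^*=n^{-J+o(1)}$. Moreover $\mathbb E_*Y_i^*\le w/2$, because the two resampled oracle labels are independent, identically distributed and binary.

We have $J\le I/2$ and $I+2J<1$. Hence $1-I-J$ is strictly larger than each of $(1-I)/2$, $1-2I$ and $1/2-I$.

If $\sigma<1-I-J$, then $\mathbb E_*U^*=n^{1-I-J+o_p(1)}$ exceeds $s+e_n$ by a power of $n$. By (S11), $\mathbb P(Q^*>Q)\to1$.

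If $\sigma>1-I-J$, then $s$ exceeds $e_n$ by a power of $n$, and
$$\mathbb E_*U^*\le sw\{1+o_p(1)\}+\tilde O(n^{1-I-J})=sw\{1+o_p(1)\}.$$
By (S11), $\mathbb P(Q>Q^*)\to1$.

For the single-fit bootstrap, $U^*=0$. When $I>1/3$ and $\sigma>(1-I)/2$, the number $s$ exceeds $e_n$ by a power of $n$. Again $\mathbb P(Q>Q^*)\to1$. ∎

**Proof of Theorem 5.** Take the model (2), with any $t$ large enough that $I^\star>1$. Lemma S2, applied to each observed network separately with $h=n^{1-I}$, gives exact recovery. Thus $M$ is the set of $2s$ exchanged nodes with probability tending to one. Also $\mu_n\to0$, and $s$ exceeds $e_n$ by a power of $n$.

The halfway profile is $m_{12}=(t/6)(2,2,2,2,10,10)$. In units of $t/6$,
$$D(m_{12}\|\theta_u)=\begin{cases}2\log(4/3)>0.57,&u=1,2,\\ 10\log(25/24)<0.41,&u=3,4.\end{cases}$$
For $u=5,6$, the divergence is at least $10\log5-8>8$. So $m_{12}$ belongs to $R_3$ and $R_4$, and to no other $R_u$.

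Exchanging 3 with 4 and 5 with 6 preserves both $B$ and $m_{12}$. By Lemma S1, it follows that $q_3(\kappa,m_{12})=q_4(\kappa,m_{12})\to1/2$ for either intensity. Consequently,
$$\mathbb E_*U^*=2s\cdot\tfrac12w(3,4)\{1+o_p(1)\}.$$
From (2), $w(1,2)=8t^2/6$ and $w(3,4)=32t^2/6$. Equation (S11) gives $Q^*/Q\to_p2$, and hence $T^*/T\to_p\sqrt2$. ∎
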